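# A Myhill–Nerode Theorem for the States of Deterministic Pushdown Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residuals of a regular language determine how many states a deterministic finite automaton for it must have. We prove a corresponding statement for deterministic pushdown automata. We define the width of a language using only its residuals, and show that the least number of states needed to accept a non-regular deterministic context free language is its width. We then give an algorithm that converts any deterministic pushdown automaton into an equivalent one with as few states as possible, with no bound placed on the stack alphabet. It follows that the Harrison–Havel degree of a strict deterministic language is computable, and that it is decidable whether a deterministic context free language is simple.

## 1 Introduction

Distributional learning rests on the idea that the parts of a grammar can be found in the language itself. Clark [1] builds non-terminals from the sets $\{w \mid lwr\in L\}$, and Kanazawa and Yoshinaka [2] allow extended regular expressions over these sets. The model for this work is the regular case. There the sets with $r=\lambda$, the residuals, suffice, and the Myhill–Nerode theorem says that they determine the size of the best automaton. In the context free case the link is much weaker. For example, the classes of [1] are indexed by a parameter that is minimised over all grammars for the language, and no way of computing it is given.

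Here we ask what the residuals say about the best deterministic pushdown automaton (DPDA). Consider

$$L_1=\{a^nc_kd_k^{\,n}\mid n\ge0,\ 1\le k\le r\},\qquad L_2=\{a^nc_kd^{\,n+k}\mid n\ge0,\ 1\le k\le r\}.$$

The obvious automaton for either language holds $k$ in its state while it pops. For $L_1$ this cannot be avoided. For $L_2$ one state is enough, since the automaton can push $k$ more symbols and then forget $k$. The difference is distributional: the $r$ continuations $d_k^n$ are unrelated, whereas the continuations $d^{n+k}$ are all obtained in a fixed way from $d^n$. In general such a dependency may involve infinite languages, and may hold for some stacks and not for others.

Harrison and Havel [3] introduced the *degree* of a strict deterministic language, which is the least number of states of a DPDA that accepts it by empty stack in a final state. They showed that the degrees form an infinite hierarchy, whose first level corresponds to the simple languages [4]. Deciding whether a given DPDA accepts a language in such a subclass is a classical problem [5]. It has been solved for regular languages [6, 7] and for real-time strict languages [8]. Since equivalence of DPDAs is decidable [9], an equivalent automaton with $k$ states can be found by search if there is one. That search never shows that there is none, because the stack alphabet is unbounded. To our knowledge, no algorithm for the least number of states has been published, even for the case of simple languages.

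We show that there is always a reason, expressible in terms of residuals, why the number of states cannot be lowered (Theorem 1). We also show that this reason can be found and checked (Theorem 2).

We treat a stack symbol as an operation with one argument for each state in which it can be popped. This view, and the elimination of variables in Lemma 1, are taken from work on the equivalence problem, in particular Jančar's [10]. Two finiteness results carry the proof. The first says that an operation can be shortened in only finitely many relevant ways. It is modelled on Takahasi's theorem for free groups [11], and the term "compressed" comes from the same subject [12]. The second bounds the number of linear dependencies needed to cover the reachable stacks. It adapts to a non-commutative division ring the induction on rank used over fields by Hrushovski et al. [13] and by Bell and Smertnig [14].

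## 2 Forms

### 2.1 Notation

Let $\Sigma$ be a finite non-empty alphabet and $\lambda$ the empty string. A *form* is a tree, possibly infinite, whose nodes are strings and whose root is $\lambda$. A node $w$ either is labelled 0 or 1 and has all the children $wa$, or is a leaf labelled with a variable or a constant. Each form uses finitely many variables. The constants come from a finite set, which is empty for the languages that we study; they are needed for a recursion in Section 6.

A leaf labelled with a variable is an *exit*, and every other node is *inner*. A form is *proper* if its root is inner, and *closed* if it has no exits. We identify a closed form without constants with the language of its nodes labelled 1. The subtree at a node $w$ is the *residual* $w^{-1}F$.

We write $Ft$ for the result of substituting $t_i$ for each variable $x_i$ of $F$. Tuples of forms are treated as forests, and substitution is associative. We put $\operatorname{Im}K=\{Kz\mid z\text{ closed}\}$. Every sequence of forms over a fixed finite set of variables has a subsequence that converges, meaning that each finite depth is eventually fixed. We refer to this fact as compactness.

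The *rank* of a tuple $\eta$ is the least $n$ such that $\eta=K\sigma$ for some $K$ and some $n$-tuple $\sigma$. A tuple is *compressed* if its rank equals its length. A tuple $\sigma$ is *cancellable* if $F\sigma=F'\sigma$ implies $F=F'$.

### 2.2 Equations

A solution of an equation $F=F'$ is a tuple $t$ with $Ft=F't$.

**Lemma 1.**
*(a) Let $G_i$, $i\in I$, be proper. There are forms $K_i$, containing no $x_j$ with $j\in I$, such that every solution of the equations $x_i=G_i$ solves the equations $x_i=K_i$.*

*(b) If $F\ne F'$ and the equation $F=F'$ is solvable, then it implies an equation $x_i=K$ in which $K$ does not contain $x_i$.*

*(c) Every set of equations in $x_1,\dots,x_n$ is equivalent to a finite subset. If it is solvable, it has a general solution $P$: its solutions are exactly the tuples $P\mu$.*

*Proof.* (a) Substitute the $G_j$ for the $x_j$ repeatedly. Each round moves these variables at least one level down. Let $K_i$ be the limit.

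(b) Take a shortest node at which $F$ and $F'$ have different labels. It cannot be inner in both. So the equation implies $x_i=G$ for some $G\ne x_i$. If $G$ is proper, apply (a).

(c) If some equation is unsolvable, or all are identities, there is nothing to prove. Otherwise use one equation and (b) to eliminate a variable from the whole set, and use induction on $n$. ∎

By (b), every compressed tuple is cancellable.

### 2.3 Cuts

Suppose that $Ht=F\sigma$, where $H$ is a tuple in $y_1,\dots,y_n$ and $F$ is a tuple in $x_1,\dots,x_r$. The tuple $H\wedge F$ consists of the nodes common to $H$ and $F$. Those that are exits of $H$ keep their labels from $H$, and the rest take their labels from $F$.

At an exit $v$ of $H\wedge F$ labelled $y_j$ we have $(v^{-1}F)\sigma=t_j$. If $\sigma$ is cancellable, then $\mu_j=v^{-1}F$ depends only on $j$, and

$$F=(H\wedge F)\mu,\tag{1}$$

where $\mu$ replaces each $y_j$ by $\mu_j$ and leaves the $x_i$ alone. When $\sigma$ is compressed we call $H\wedge F$ a *cut* of $H$.

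**Lemma 2.** *Suppose that $\sigma_i=G_it$ for $i\in I$, with each $G_i$ proper, and that $t_j=\mu_j\sigma$ for $j\in J$. Then $\sigma=K((\sigma_i)_{i\notin I},(t_j)_{j\notin J})$, where $K$ depends only on the $G_i$ and $\mu_j$. Consequently a cut of $H$ has no more variables than $H$.*

*Proof.* Substitute the second set of equations into the first and apply Lemma 1(a). For a cut, let $I$ and $J$ index the $x_i$ and $y_j$ that occur in it, and take $G_i=v^{-1}H$ for an exit $v$ labelled $x_i$. As $\sigma$ is compressed, $r\le(r-|I|)+(n-|J|)$. ∎

It follows that if $\sigma$ and $\tau$ are compressed, so is $\sigma\tau$. Indeed, if $\sigma\tau=Kt$, then (1) factors $\sigma$ through a cut of $K$.

**Lemma 3.** *Fix $H$ and $n$. The following sets are finite up to renaming of variables:*

*(a) the tuples $H\wedge F$ with at most $n$ variables, where $Ht=F\sigma$ for some $t$ and some cancellable $\sigma$;*

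*(b) the tuples obtained from $H$ by repeatedly taking cuts.*

*Proof.* (a) Suppose that the tuples $H^k=H\wedge F^k$ are distinct, where $Ht^k=F^k\sigma^k$. We may assume that their $x$-variables lie among $x_1,\dots,x_n$ and that they converge to some $H^\infty$.

Consider the equations $v^{-1}H=v'^{-1}H$, where $v$ and $v'$ are exits of $H^\infty$ with the same label $x_i$. Each one is solved by $t^k$ for all large $k$, since both sides then give $\sigma^k_i$. By Lemma 1(c), for all large $k$ the tuple $t^k$ solves all of them together.

Choose one exit for each variable of $H^\infty$. For large $k$ these are exits of $H^k$ with the same labels. Hence $(v^{-1}H)t^k=\sigma_i^k$ at every exit $v$ of $H^\infty$ labelled $x_i$, and $t^k_j=\mu^k_j\sigma^k$ for every $y_j$ in $H^\infty$. Thus $F^k\sigma^k=Ht^k=H^\infty\mu^k\sigma^k$. Cancelling gives $F^k=H^\infty\mu^k$, and so $H^k=H^\infty$ for all large $k$. This is a contradiction.

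(b) For each variable of a tuple, record the least depth at which it occurs. Sort these numbers into increasing order and pad with $\infty$ to the number of variables of $H$; Lemma 2 makes this possible.

Suppose that a cut changes the tuple, and let $d$ be the least depth of a new exit. All old exits of depth at most $d$ survive, and a new variable appears at depth $d$. So the list decreases lexicographically, and there is no infinite chain of such cuts. Now apply (a) and König's lemma. ∎

### 2.4 Thick sets

We next make precise the idea of $r$ unrelated continuations.

**Definition 1.** *A set of closed $r$-tuples is* thick *if it is not contained in a finite union of sets $\operatorname{Im}K$ in which each $K$ has fewer than $r$ variables.*

The empty set is never thick. If a finite union is thick, so is one of its parts. The set of all closed $r$-tuples is thick: if closed forms have $T_d$ truncations at depth $d$, then each such $\operatorname{Im}K$ has at most $T_d^{r-1}$, and $T_d\to\infty$.

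**Lemma 4.** *If $Z$ is thick and $FZ\subseteq\operatorname{Im}H$, then $H\wedge F$ is a cut of $H$ and (1) holds. If $Z$ is thick and $\eta$ is compressed, then $\eta Z$ is thick.*

*Proof.* Let $(\sigma,t)$ be a general solution of $F(x)=H(y)$. Then $Z\subseteq\operatorname{Im}\sigma$, so $\sigma$ is compressed. If $\eta Z$ were not thick, $\eta$ would send a thick part of $Z$ into a single $\operatorname{Im}K$ with too few variables, and $\eta$ would factor through a cut of $K$. ∎

Call a tuple $\theta$ *generic for* $Z$ if $\{y\mid\theta y\in Z\}$ is thick.

**Lemma 5.** *For each set $Z$ of closed $r$-tuples there is a finite set of tuples $\Psi$, generic for $Z$, such that every tuple generic for $Z$ is some $\Psi\mu$. If $Z$ is thick, the identity tuple suffices. Otherwise each $\Psi$ can be taken to have fewer than $r$ variables.*

*Proof.* We use induction on $r$. Suppose that $Z$ is covered by finitely many $\operatorname{Im}H$ with fewer than $r$ variables. By Lemma 4 every generic tuple is $H'\mu$ for a cut $H'$ of some $H$, and there are finitely many $H'$ by Lemma 3. The tuple $\mu$ is generic for $\{y\mid H'y\in Z\}$. Apply the induction hypothesis to this set, and compose the resulting tuples with $H'$. ∎

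## 3 Grammar

A *mode* of a DPDA is a state together with a top stack symbol. Each mode either has a single $\lambda$-move, or is a reading mode with at most one move for each letter. A move replaces the top symbol by a string. We use acceptance by mode: a string is accepted if reading it, and then making all available $\lambda$-moves, leads to a reading mode designated as accepting. These automata accept exactly the deterministic context free languages. Acceptance by empty stack is treated in Corollary 1.

For a finite set $\mathcal A$ of proper forms, let $T(\mathcal A)$ be the set of values of finite terms built from variables and members of $\mathcal A$. Unused arguments are always discarded, so every subterm of a term denotes a residual of it.

We call $\mathcal A$ a *grammar* if $a^{-1}A\in T(\mathcal A)$ for every $A\in\mathcal A$ and every letter $a$ for which this is defined. One term is fixed for each $a^{-1}A$ and called a right hand side. The members of $\mathcal A$ are its *non-terminals*, and its *arity* is the largest number of variables of any of them. It *generates* the forms in $T(\mathcal A)$, a set that is closed under residuals. A form or tuple is *algebraic* if some grammar generates it.

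**Lemma 6.** *For $m\geq1$, a language is accepted by a DPDA with $m$ states iff it is generated by a grammar of arity at most $m$. Both conversions are effective.*

*Proof.* Let $[pX]$ be the form describing the automaton started in state $p$ with stack $X$. It has the exit $x_q$ at $w$ if the stack is emptied in state $q$ after reading exactly $w$, and its inner labels record acceptance. Longer stacks are described by substituting these forms into one another. So the proper forms $[pX]$, together with the empty language, are a grammar that generates the language.

Conversely, use the states $1,\dots,m$. The stack symbols are $m$-tuples of variables and subterms of the right hand sides and of a term for the language. Suppose that the state is $p$ and the top symbol is $X$. If $X_p=x_q$, pop and enter state $q$. If $X_p=A(t)$, the mode reads, and it is accepting iff the root of $A$ is labelled 1. On reading $a$, replace $X$ by $t$, padded to length $m$, push a symbol whose first component is the term for $a^{-1}A$, and enter state 1. ∎

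Marking leaves with new letters turns algebraic forms into deterministic languages. Hence equality of algebraic forms is decidable, by Sénizergues' theorem that equivalence of DPDAs is decidable [9].

Let $\mathcal B^\sharp$ be the closure of a finite set $\mathcal B$ of proper forms under taking proper cuts. By Lemmas 2 and 3 it is finite, and its arity is no greater than that of $\mathcal B$.

**Lemma 7.** *Let $T=T(\mathcal B^\sharp)$.*

*(a) $T$ is closed under cuts.*

*(b) If $F\sigma\in T$ and $\sigma$ is compressed, then $F\in T$.*

*(c) If all $a^{-1}B$ with $B\in\mathcal B$ lie in $T$, then $\mathcal B^\sharp$ is a grammar.*

*Proof.* (a) Let $Gt=F\sigma$ with $\sigma$ compressed, and use induction on a term for $G$. If $G$ or $F$ is a variable, so is $G\wedge F$. Otherwise $G=B(s)$, and $B\wedge F\in\mathcal B^\sharp$. By (1), $F=(B\wedge F)\mu$ with $\mu_j\sigma=s_jt$. We obtain $G\wedge F$ from $B\wedge F$ by replacing each $y_j$ with $s_j\wedge\mu_j$, which lies in $T$ by induction.

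(b) Apply (a) to $G=F\sigma$ with $t$ the identity. Each $\mu_j$ in (1) is then a variable.

(c) This follows from (a), since $a^{-1}(H\wedge F)=a^{-1}H\wedge a^{-1}F$. ∎

### 3.1 Systems

A *system* is a finite directed graph in which each vertex $s$ has an arity $r_s$, and each edge $u\to s$ is labelled with an $r_s$-tuple in $r_u$ variables. There is an initial vertex of arity 0. The *product* of a path with successive labels $\theta_1,\dots,\theta_n$ is $\theta_n\cdots\theta_1$. We write $Z_s$ for the set of products of paths from the initial vertex to $s$. A system is algebraic if its labels are.

A grammar that has $L$ as a non-terminal gives a system. Its vertices are the non-terminals, with $L$ initial. Each subterm $B(t)$ of a right hand side for $A$ gives an edge $A\to B$ labelled $t$. By induction on paths, $Az$ is a residual of $L$ for all $z\in Z_A$.

A *refinement* of a system is another system with the following data. Each of its vertices $s'$ lies over an old vertex $s$, has $r_{s'}\le r_s$, and carries an $r_s$-tuple $\Phi_{s'}$ in $r_{s'}$ variables. The initial vertex lies over the initial vertex. For each old edge $u\to s$ labelled $\theta$ and each $u'$ over $u$, there is one edge $u'\to s'$, with $s'$ over $s$, whose label $\theta'$ satisfies

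$$\theta\Phi_{u'}=\Phi_{s'}\theta'.\tag{2}$$

There are no other edges. Thus $Z_s$ is the union of the sets $\Phi_{s'}Z_{s'}$. The refinement is *thick* if every $Z_{s'}$ is thick and all $r_{s'}$ variables occur in each $\Phi_{s'}$.

**Lemma 8.** *Every system has a thick refinement.*

*Proof.* Choose a refinement that minimises the number of vertices of the highest arity, then the number of the next arity, and so on. Unused variables could be deleted simultaneously from all the $\Phi$ while preserving (2), so there are none.

For each vertex $s$ of this refinement, take the finite set $P_s$ given by Lemma 5 for $Z_s$. If $\Psi\in P_u$ and $\theta$ labels an edge $u\to s$, then $\theta\Psi$ is generic for $Z_s$. So it equals $\Psi'\theta'$ for some $\Psi'\in P_s$. The pairs $(s,\Psi)$ therefore form a further refinement. It would be smaller if some $Z_s$ were not thick. ∎

This argument allows arbitrary infinite trees. We now show that the trees it produces have finite grammars.

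**Lemma 9.** *Take any thick refinement of the system of a grammar. Let $\mathcal B$ consist of the forms $A\Phi_{s'}$, for $s'$ over $A$, and the proper components of the new labels. Then $\mathcal B^\sharp$ is a grammar, and it generates the components of every $\Phi_{s'}$. Moreover, every algebraic system has a thick refinement whose labels and tuples $\Phi$ are algebraic.*

*Proof.* Call the subterms of the right hand sides for $A$ the *terms at* $A$. Write $\Phi$ for the tuple of any vertex over $A$. We show by induction on $|w|$ that the following lie in $T(\mathcal B^\sharp)$ whenever they are defined:

1. $w^{-1}(A\Phi)$;
2. $w^{-1}(G\Phi)$, for each proper term $G$ at $A$;
3. $w^{-1}\Phi_j$, for each component $\Phi_j$.

For the first, the case $w=\lambda$ is immediate. Otherwise remove the first letter of $w$ using a right hand side, and apply the induction hypothesis.

For the second, let $G=B(t)$, so that $G\Phi=B\Phi'\theta'$ by (2). If $w$ is a node of $B\Phi'$, use the first statement. Otherwise $w=w_0w_1$, where $w_0\neq\lambda$ is an exit $x_j$ of $B$. The residual is then $w_1^{-1}(t_j\Phi)$, and the induction hypothesis applies.

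For the third, let $s'$ be the vertex in question, and let $I$ index the variables of $\Phi_j$. Take a path from the initial vertex to $s'$. Trace coordinate $j$ backwards through the old labels for as long as the component found is a variable. This ends at a proper term $G$ at an earlier vertex, whose tuple we call $\Phi''$. By (2),

$$\Phi_j\sigma=G\Phi'',$$

where $\sigma$ consists of the components indexed by $I$ in the product of the new labels from that vertex on.

Each component of $\sigma$ is the residual of $G\Phi''$ at a fixed exit of $\Phi_j$. So only finitely many $\sigma$ arise, and their images cover the projection of $Z_{s'}$ on $I$. As $Z_{s'}$ is thick, one of them is compressed. For this one, $(w^{-1}\Phi_j)\sigma=w^{-1}(G\Phi'')$, and the second statement and Lemma 7(b) complete the induction.

Since all variables occur in $\Phi_{s'}$, equation (2) shows that each component of $\theta'$ is a residual of a component of $\theta\Phi_{u'}$. Hence Lemma 7(c) applies.

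For a general algebraic system, write its labels as terms over a grammar and add the non-terminals as new vertices. The terms at an old vertex are the subterms of its outgoing labels. For each term $B(t)$ at any vertex, add an edge to $B$ labelled $t$. The argument above applies unchanged to a thick refinement of this larger system. No edge leads from a new vertex to an old one, so we may then discard the vertices over the new ones. ∎

## 4 Covers

In this section we linearise equations in order to bound the size of finite covers.

Represent a closed form by the formal sum of its nodes labelled 1 and of the strings $w\gamma$, where $w$ is a leaf with constant $\gamma$. The representation is injective, and $Fz$ becomes $F_0+\sum_iF_iz_i$ for series $F_i$ that depend only on $F$.

Let $\mathbb F$ be the free group on the letters and constants. Order it first by exponent sum and then by any two-sided invariant order. Our series lie in the Malcev–Neumann division ring $D=\mathbb Q((\mathbb F))$ [15]. Subspaces will be right $D$-subspaces of column vectors. A tuple $\theta$ acts linearly on the vectors $(1,z)$, and any set of equations on $z$ says that $(1,z)$ lies in a certain subspace.

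For a number field $k$, the ring $D\otimes k=k((\mathbb F))$ is again a division ring, and taking the leading coefficient is multiplicative. Composing this with the Dieudonné determinant gives a homomorphism $GL_n(D\otimes k)\to k^\times$ that sends the scalar $\zeta\in k^\times$ to $\zeta^n$. Hence

$$\text{if } g\in GL_n(D\otimes k)\text{ is conjugate to }\zeta g,\text{ then }\zeta^n=1.\tag{3}$$

Let $N(\rho)$ be the least common multiple of all $n$ with $\varphi(n)\le\rho^3$, where $\varphi$ is Euler's function.

**Lemma 10.** *Let $g\in GL_\rho(D)$ act diagonally on $(D^\rho)^\ell$. A subspace $W$ that is fixed by a positive power of $g$ is fixed by $g^{N(\rho)}$.*

*Proof.* Put $N=N(\rho)$, and suppose that $g^dW=W$ with $N\mid d$. Let $k$ be generated by the $d$-th roots of unity. For each such root $\zeta$, let $M_\zeta$ be the space $(D\otimes k)^\rho$, regarded as a module in which a central indeterminate $X$ acts as $\zeta g$.

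The module $M_1$ has at most $\rho$ composition factors, each of dimension at most $\rho$, and those of $M_\zeta$ are their twists by $\zeta$. By (3), at most $\rho$ twists carry one given factor to another. So at most $\rho^3$ of the $M_\zeta$ share a factor with $M_1$. The set of these $\zeta$ is invariant under the Galois group of $k$, so each satisfies $\zeta^N=1$. Thus $M_\zeta$ and $M_\xi$ share a factor only if $\zeta^N=\xi^N$.

Take $b\in W$, and consider the submodule of $\bigoplus_\zeta M_\zeta^\ell$ generated by $(b,\dots,b)$. Group the summands according to the value $\omega=\zeta^N$. Different groups share no composition factor, so the submodule is the direct sum of its projections on the groups. On the group for $\omega$, the element $\omega^{-1}X^N$ acts as $g^N$. So the submodule contains $(g^Nb,\dots,g^Nb)$. That is, there are finitely many $c_j\in D\otimes k$ with

$$g^Nb=\sum_j\zeta^jg^jb\,c_j\quad\text{for every }\zeta.$$

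Averaging over $\zeta$ leaves only the terms with $d\mid j$. Hence $g^Nb\in W\otimes k$, and therefore $g^Nb\in W$. ∎

**Lemma 11.** *Let a non-empty semigroup $S\subseteq GL_\rho(D)$ generate the group $G$. Suppose that $S$ is covered by finitely many sets $G_i=\{g\mid gU_i\subseteq W_i\}$, where $U_i$ and $W_i$ are subspaces. Then there is a homomorphism from $G$ onto a finite group of exponent dividing $N(\rho)$, each of whose fibres lies in some $G_i$.*

*Proof.* List bases of all the $U_i$ in a single vector $b\in(D^\rho)^\ell$. Then $G_i=\{g\mid gb\in\hat W_i\}$ for a subspace $\hat W_i$.

Finite unions of subspaces satisfy the descending chain condition, so there is a least such union $Y$ containing $Sb$. For $s\in S$, minimality gives $sY\subseteq Y$, and the chain condition then gives $sY=Y$. So $b\in Y$, and $G$ permutes the finitely many maximal subspaces of $Y$. Each of these lies in some $\hat W_i$, since $D$ is infinite.

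Take this permutation action as the homomorphism. The image of $g$ determines a maximal subspace that contains $gb$, and Lemma 10 bounds the exponent. ∎

We also need Zel'manov's solution of the restricted Burnside problem, in effective form. For all $d$ and $N$ there is a largest finite group $R(d,N)$ on $d$ generators with exponent dividing $N$. All other such groups are its quotients, and its order is bounded by a computable function of $d$ and $N$ [16].

**Lemma 12.** *There is a computable function $\beta$ with the following property. Let $\Gamma$ be a finite set of $n\times n$ matrices over $D$, and let $b\in D^n$. If finitely many subspaces cover $\{wb\mid w\in\Gamma^*\}$, then at most $\beta(n,|\Gamma|)$ of them do.*

*Proof.* In this proof, rank means matrix rank. For an ultrafilter $\mathcal U$ on $\Gamma^*$ and a subspace $U$, let $\mathcal U[U]$ be the least subspace that contains $wU$ for almost all $w$. Write $\mathcal U\le\mathcal U'$ if $\mathcal U[U]\subseteq\mathcal U'[U]$ for all $U$. Words are regarded as principal ultrafilters.

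We will find a computably bounded number of ultrafilters such that every word is below one of them. This is enough, because each $\mathcal U[bD]$ lies in a single member of the cover.

For a subspace $W$, put $W^{\mathcal U}=\{x\mid wx\in W\text{ for almost all }w\}$. By finite dimension, $\mathcal U[U]\subseteq W$ iff $U\subseteq W^{\mathcal U}$. There are two ways to concatenate $\mathcal U$ and $\mathcal U'$: a property of $ww'$ may be required for almost all $w$ and then almost all $w'$, or with the quantifiers reversed. Both give the operator $U\mapsto\mathcal U[\mathcal U'[U]]$. We write $\mathcal U\mathcal U'$ for the first. The rank of an ultrafilter is the rank of almost all its words; the two concatenations may have different ranks.

By downward induction on $\rho$ we construct a set $\mathcal E_\rho$ of computably bounded size, containing the empty word, such that:

> every word is below a member of $\mathcal E_\rho$, or below an ultrafilter of rank at most $\rho$.

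Taking limits shows that the same is then true of every ultrafilter. For $\rho=n$ the empty word suffices. At $\rho=0$ we finish by adding one ultrafilter of rank 0, if there is one, since they all give the zero operator.

*Reduction to closed walks.* Let $\rho\ge1$. For $\mathcal U\in\mathcal E_\rho$ and $X\in\Gamma$, either $\mathcal UX$ is below a member of $\mathcal E_\rho$, or we choose an ultrafilter of rank at most $\rho$ above it. Call the chosen ultrafilters *blocks*, and let there be $d$ of them. Reading a word from left to right shows that it is below a product $\mathcal C_1\cdots\mathcal C_h\,\mathcal U$ of blocks and a member of $\mathcal E_\rho$.

Draw an edge $\mathcal C\to\mathcal C'$ if both concatenations have rank $\rho$. If $\mathcal C_1,\dots,\mathcal C_h$ is not a walk, then the product is below an ultrafilter of rank less than $\rho$, as required. Any walk splits into at most $d$ pieces, each a single block or a walk with equal first and last block. So it suffices to put all the closed walks at a given block $\mathcal C$ below a computably bounded number of ultrafilters.

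*A group for the closed walks.* Take a closed walk with at least two edges that visits the whole strong component of $\mathcal C$. Choose a word for each position on this cycle, one position at a time. Because both concatenations have rank $\rho$, we can arrange that each chosen word has rank $\rho$, as does its product with each chosen neighbour and with almost all words of each neighbouring block.

Let $e$ be one of the chosen words, and factor its matrix as $e_1e_2$, with $e_1$ of size $n\times\rho$. A product of matrices of rank $\rho$ has rank $\rho$ if all adjacent pairs do. Going round the cycle, we therefore find for each block of the component words $p,q$ such that $PcQ$ is invertible for almost all its words $c$, where $P=e_2p$ and $Q=qe_1$. For such $c$ of rank $\rho$ we have $c=cQ(PcQ)^{-1}Pc$.

Let $S$ be the semigroup of invertible matrices $e_2ue_1$ with $u\in\Gamma^*$. Consider a closed walk $\mathcal C_1,\dots,\mathcal C_h$ at $\mathcal C$. Write $P_i,Q_i$ for the matrices of $\mathcal C_i$, and $P,Q$ for those of $\mathcal C$. For almost all $c_1,\dots,c_h$ we have $c_1\cdots c_h=c_1Q\,g\,Pc_h$, where

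$$g=(P_1c_1Q_1)^{-1}\prod_{i=1}^{h-1}(P_ic_ic_{i+1}Q_{i+1})(P_{i+1}c_{i+1}Q_{i+1})^{-1}.$$

Every bracket lies in $S$. Replace each bracket by a generator naming its block or its edge. The resulting element of $R(d+d^2,N(\rho))$ is the *signature* of the walk.

*Walks with the same signature have a common upper bound.* Fix a signature. Consider the sets $\{w\mid wU\not\subseteq W\}$, for all pairs $U,W$ such that some walk $\mathcal X$ with this signature has $\mathcal X[U]\not\subseteq W$. Any ultrafilter containing all these sets is an upper bound. We need the finite intersection property. That is, if finitely many sets $\{w\mid wU_i\subseteq W_i\}$ cover $\Gamma^*$, we must find one $i$ with $\mathcal X[U_i]\subseteq W_i$ for all such $\mathcal X$.

Put $U_i'=P\,\mathcal C[U_i]$ and $W_i'=\{x\mid Qx\in W_i^{\mathcal C}\}$. For $s\in S$, the matrix $QsP$ is that of a word $u$. The ultrafilter $\mathcal Cu\mathcal C$ contains a member of the cover, so $sU_i'\subseteq W_i'$ for some $i$. Take the finite quotient given by Lemma 11. Each bracket has an almost everywhere constant image in it, which depends only on its block or edge. So the image of $g$ is almost everywhere determined by the signature. Hence there is one $i$ such that, for every walk with this signature, $gU_i'\subseteq W_i'$ almost everywhere. This gives $c_1QgPc_hU_i\subseteq W_i$ almost everywhere, as required. ∎

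## 5 Width

We can now define our invariant. It refers to the residuals of $L$, and not to any automaton.

**Definition 2.** *An $r$-bundle of $L$ consists of a proper form $F$ in $r$ variables, a string $v$, and a compressed $r$-tuple $\theta$ in the same variables, such that:*

1. *the set $\{z\mid Fz\text{ is a residual of }L\}$ is thick;*
2. *$v^{-1}F=F\theta$;*
3. *if $F=C\sigma$ and $v$ is an inner node of $C$, then $\sigma$ has at least $r$ components.*

*The* width *$w(L)$ is the supremum of those $r$ for which $L$ has an $r$-bundle.*

Informally, there are $r$ unrelated continuations, they stay unrelated however often $v$ is read, and they must all be kept available while it is read. We allow $v=\lambda$, so every language has a 0-bundle.

**Theorem 1.** *If $L$ is deterministic context free, then $w(L)$ is the least arity of a grammar for $L$. Thus $w(L)=0$ iff $L$ is regular, and the least number of states of a DPDA for $L$ is $\max(1,w(L))$.*

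The theorem follows from Lemma 6 and the next two lemmas.

**Lemma 13.** *If $L$ has an $r$-bundle, then every grammar for $L$ has arity at least $r$.*

*Proof.* Let $(F,v,\theta)$ be the bundle and $Z$ its thick set. Suppose that a grammar for $L$ has arity less than $r$.

We first find a finite set of forms $A$, each with fewer than $r$ variables and with $v$ as an inner node, such that for every residual $R$ of $L$ and all large $n$, the language $(v^n)^{-1}R$ lies in some $\operatorname{Im}A$. If $v=\lambda$, the non-terminals will do.

Otherwise, say that a non-terminal *traps* a suffix of $v^\omega$ if all prefixes of that suffix are inner nodes of it. If we follow $v^\omega$ through a closed term, we eventually reach a subterm whose head traps the remaining suffix. If $B$ traps $a\xi$, the same happens when we follow $\xi$ through the term for $a^{-1}B$. There are finitely many non-terminals and suffixes, so such moments recur with uniformly bounded gaps. We may therefore take the forms $u^{-1}B$, with $u$ of bounded length and $uv$ inner in $B$.

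For each such $A$, the set $\{z\mid Fz\in\operatorname{Im}A\}$ is not thick. Otherwise Lemma 4 would give $F=(A\wedge F)\mu$, contrary to condition 3. Now $(v^n)^{-1}(Fz)=F\theta^nz$. So there are $K_1,\dots,K_p$, each with fewer than $r$ variables, such that for every $z\in Z$ the sequence $\theta^nz$ eventually stays in $\bigcup_i\operatorname{Im}K_i$.

It remains to make "eventually" uniform in $z$. Take a positive power $\pi$ of $\theta$ for which the partial map on coordinates defined by its variable components is idempotent. As $\pi$ is compressed, its components are distinct, so each $\pi_j$ is either $x_j$ or proper. Fix an exit for each variable of each $K_i$, and let $c$ exceed all their depths. The only variables at depth less than $c$ in $\pi^c$ are those fixed by $\pi$.

Fix $z\in Z$. The fixed coordinates are constant along its orbit under $\pi$. So, for $y$ in this orbit, the residuals of $\pi^cy$ at the chosen exits of $K_i$ are $\nu_iy$, where the tuple $\nu_i$ does not depend on $y$. Thus $\pi^cy\in\operatorname{Im}K_i$ iff $y$ solves $\pi^c=K_i\nu_i$, which is a subspace condition.

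The matrix of $\pi$ has size $r+1$, so it is invertible on the image of its $(r+1)$-th power. Apply Lemma 11 there, with $S$ consisting of all sufficiently high powers and $U_i$ spanned by the vector of $\pi^{r+1}z$. The identity lies in some $G_i$, so $\pi^{r+1}z$ satisfies one of the conditions. Therefore $\pi^{c+r+1}Z\subseteq\bigcup_i\operatorname{Im}K_i$. But this set is thick by Lemma 4, a contradiction. ∎

**Lemma 14.** *Take a grammar of arity $r\ge1$ with $L$ as a non-terminal, and any thick refinement of its system. Call the forms $A\Phi$ of Lemma 9* basic. *At least one of the following holds.*

*(a) A grammar of arity less than $r$ generates all the basic forms, including $L$.*

*(b) $L$ has an $r$-bundle $(F,v,\theta)$ such that $F\sigma$ is a residual of a basic form for some compressed $\sigma$, and $F$, $\theta$ and $\sigma$ are algebraic.*

*Proof.* Let $\mathcal B^\sharp$ be the grammar of Lemma 9. Its arity is at most $r$, and every member of $\mathcal B$ is a residual of a basic form.

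Call a form *narrow* if it is a finite term over arbitrary proper forms with fewer than $r$ variables, and *wide* otherwise. Residuals of narrow forms are narrow, with terms of no greater height.

We can choose these terms so that the argument tuple of every subterm is compressed. Indeed, given $P(t)$, write $t=K\sigma$ with $\sigma$ as short as possible, and replace $P$ by $PK$. The components of $\sigma$ are residuals of those of $t$, so we can continue by induction on height.

*Case 1: all basic forms are narrow.* Choose such terms for the members of $\mathcal B$, and let $\mathcal P$ be the finite set of forms used in them. By Lemma 7(a), $T(\mathcal B^\sharp)\subseteq T(\mathcal P^\sharp)$. Each $P\in\mathcal P$ has $P\sigma\in T(\mathcal B^\sharp)$ for some compressed $\sigma$. Hence $(a^{-1}P)\sigma\in T(\mathcal P^\sharp)$, and $\mathcal P^\sharp$ is a grammar by Lemma 7(b) and (c). This gives (a).

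*Case 2: some basic form is wide.* Write $G\to_wH$ if $H\in\mathcal B^\sharp$ is wide and $w^{-1}G=H\theta$ with $\theta$ compressed. These arrows compose. Here $H$ has exactly $r$ variables, and $\theta$ is algebraic if $G$ is.

Every wide $G\in T(\mathcal B^\sharp)$ has an arrow. To see this, take a minimal wide subterm $H(t)$. The components of $t$ are narrow, so $H$ is wide. If $t$ had rank less than $r$, the replacement above would show that $H(t)$ is narrow. So $t$ is compressed.

Starting from a wide basic form, follow arrows to some $F\in\mathcal B^\sharp$ such that every form reachable from $F$ leads back to $F$. Then $F\sigma$ is a residual of a basic form for a compressed $\sigma$, and condition 1 follows from Lemma 4.

List the proper forms $C_1,\dots,C_n$ such that $F=C_i\sigma_i$ for a compressed tuple $\sigma_i$ of length less than $r$. Each is a cut of $F$ up to substituting variables for variables, so the list is finite up to renaming. We build a path of arrows from $F$ that leaves each $C_i$ in turn.

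Suppose that $F\to_wH$ and that $w$ is still inner in $C_i$. Then $(w^{-1}C_i)\sigma_i=H\theta$ with $\theta$ compressed. So $H=(w^{-1}C_i\wedge H)\mu$, and this cut has fewer than $r$ variables. Since $H$ is wide, some $\mu_j=u^{-1}H$ is wide, where $wu$ is an exit of $C_i$. Follow $u$, and then an arrow from $\mu_j$.

After doing this for every $i$, return to $F$. We obtain $F\to_vF$, where $v$ is inner in no $C_i$. A factorisation violating condition 3 could be shortened to one with $\sigma$ compressed, and $v$ would remain inner. So condition 3 holds, which gives (b). ∎

*Example 1.* For the language $L_1$ of the introduction, let $F$ have the exit $x_k$ at each $a^nc_kd_k^n$, and label all inner nodes 0. Then $(a^n)^{-1}L_1=F(\{d_1^n\},\dots,\{d_r^n\})$.

If infinitely many of these tuples lie in one $\operatorname{Im}K$, then each component of $K$ contains a variable that takes infinitely many values. A variable shared by two components can take only the values $\emptyset$ and $\{\lambda\}$. So $K$ has at least $r$ variables, and the set of tuples is thick. All the $x_k$ occur at children of the root, so $F$, $\lambda$ and the identity form an $r$-bundle. Hence $r$ states are necessary.

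## 6 Algorithm

The algorithm searches for a grammar together with a bundle that proves it optimal. The difficult step is to verify thickness, which quantifies over all finite covers. This is done by the subroutine **Refine** of Lemma 17.

> **Algorithm 1: Minimise**
>
> **Data:** A DPDA $M$.
> **Result:** An equivalent DPDA with the least number of states.
>
> Run the following in parallel for all grammars $\mathcal A$ having $L(M)$ as a non-terminal.
>
> 1. Let $r$ be the arity of $\mathcal A$. If $r=0$, go to step 4.
> 2. Apply **Refine** to the system of $\mathcal A$.
> 3. Search until an $r$-bundle as in Lemma 14(b) has been verified.
> 4. Stop all the runs, and return the DPDA given by Lemma 6.

### 6.1 Proof

**Theorem 2.** *Algorithm 1 halts on every DPDA, and returns an equivalent DPDA with the least possible number of states.*

We need three lemmas.

**Lemma 15.** *It is semi-decidable whether an algebraic tuple $\eta$ has rank at least $n$.*

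*Proof.* Consider the graph whose vertices are the residuals of the components of $\eta$, with edges $G\to a^{-1}G$. We have $\eta=K\sigma$ for some $K$ iff every path from a component of $\eta$ to a variable meets a component of $\sigma$: to obtain $K$, stop each branch at its first such meeting. By Menger's theorem, the rank is at least $n$ iff there are $n$ disjoint such paths. We can search for them. ∎

A *relation of depth $c$* on $r$-tuples is a condition

$$z=K(w_1^{-1}z_{i_1},\dots,w_n^{-1}z_{i_n}),\qquad n<r,\quad |w_j|\le c.$$

A set is *$c$-thick* if it is not covered by finitely many relations of depth $c$. So a set is thick iff it is $c$-thick for every $c$.

**Lemma 16.** *Suppose that every set $Z_s$ of a system is 0-thick. Suppose also that each $s$ of positive arity has a set $\mathcal F_s$ of products of paths ending at $s$, with all components proper, such that $\bigcup_{\theta\in\mathcal F_s}\operatorname{Im}\theta$ is thick. Then every $Z_s$ is thick.*

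*Proof.* Assume that all the $Z_u$ are $(c-1)$-thick, and that finitely many relations of depth $c$ cover $Z_s$. Let $\theta\in\mathcal F_s$ come from a path that starts at $u$. Since $\theta Z_u\subseteq Z_s$, there is a $(c-1)$-thick set $Z'\subseteq Z_u$ on which $\theta z$ satisfies a single one of these relations:

$$\theta z=Kt,\qquad t_j=w_j^{-1}(\theta_{i_j}z)\quad(1\le j\le n).$$

Let $I$ index the variables of $\theta$ that occur in $K\wedge\theta$. Let $J$ consist of those $j$ for which $y_j$ occurs in $K\wedge\theta$ or $w_j$ is a node of $\theta_{i_j}$. For $j\in J$, the value $t_j$ is a fixed form applied to $z$. For $j\notin J$, it is a residual of a fixed coordinate of $z$ at a fixed string of length less than $c$, because $\theta_{i_j}$ is proper.

By Lemma 2, every $z\in Z'$ is one fixed tuple applied to $r_u-|I|+n-|J|$ of its residuals of depth less than $c$. As $Z'$ is $(c-1)$-thick, $|I|+|J|\le n$. So $K\wedge\theta$ has at most $n$ variables.

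Take a general solution $(\sigma,\tau)$ of $\theta(x)=K(y)$. Then $Z'\subseteq\operatorname{Im}\sigma$. Since $Z'$ is 0-thick, $\sigma$ is cancellable by Lemma 1(b). Thus $\theta=(K\wedge\theta)\mu$. By Lemma 3(a), only finitely many tuples $K\wedge\theta$ arise as $\theta$ varies, and each has fewer than $r_s$ variables. This contradicts the hypothesis on $\mathcal F_s$. ∎

**Lemma 17.** *There is an algorithm, **Refine**, that computes a thick algebraic refinement of any algebraic system.*

*Proof.* We use recursion on the largest arity $m$ of a vertex, allowing any finite set of constants. If $m=0$, delete the inaccessible vertices.

Otherwise, enumerate the algebraic refinements in which all variables occur in the $\Phi$, checking (2) by the equality test. One of them is thick, by Lemma 9. So it suffices to semi-decide whether all the sets $Z_s$ of an algebraic system with arities at most $m$ are thick. We test the two hypotheses of Lemma 16.

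*The first hypothesis.* Let each edge $u\to s$ act on $\bigoplus_sD^{r_s+1}$ by mapping the summand for $u$ to that for $s$, and annihilating the others. Relations of depth 0 are equations, so they define subspaces. Lemma 12 gives a computable $\beta$ such that $Z_s$ is 0-thick iff no $\beta$ or fewer relations of depth 0 cover it.

By compactness this holds iff, for some $d$, no $\beta$ or fewer such relations cover the products of the initial paths to $s$ of length at most $d$, even when forms are compared only down to depth $d$. For each $d$ this is a finite test.

*The second hypothesis.* Let $\mathcal F_s$ consist of the products of those paths to $s$ that have two properties. All components of the product are proper, and some coordinate is copied unchanged from the first label, through variable components of all the later labels.

Any path from the initial vertex to $s$ has such a final segment, namely the shortest one whose product has only proper components. So $Z_s\subseteq\bigcup_{\theta\in\mathcal F_s}\operatorname{Im}\theta$, and the hypothesis holds whenever $Z_s$ is thick.

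To test it, fix the first edge and the proper component $G$ of its label that is to be copied. There are finitely many choices. Regard the variables $y_1,\dots,y_p$ of that label as new constants. Build an auxiliary system whose vertices, apart from an initial one, are triples $(s,i,J)$ of arity $r_s-1$. Such a triple records that coordinate $i$ holds $G$ and is omitted, and that $J$ is the set of coordinates that hold a bare $y_j$.

The initial edge carries the chosen label with $G$ omitted. An edge $s\to s'$ labelled $\theta$ gives an edge $(s,i,J)\to(s',i',J')$ whenever $\theta_{i'}=x_i$, where $J'=\{j\mid\theta_j=x_l\text{ for some }l\in J\}$. Its label is $\theta$ with $G$ substituted for $x_i$ and component $i'$ omitted. The members of $\mathcal F_s$ are the tuples at the vertices $(s,i,\emptyset)$ of these systems, with $G$ put back.

The auxiliary systems are algebraic and have arities at most $m-1$, so we can refine them recursively. This expresses $\mathcal F_s$ as a finite union of families $\{\eta(z,y)\mid z\in Z\}$. Here $\eta$ is a known algebraic tuple, and $Z$ is a set of $q$-tuples that is thick when the $y_j$ are constants.

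Now turn the $y_j$ back into variables. We claim that $\bigcup_{z\in Z}\operatorname{Im}(z,y)$ is thick. If not, Lemmas 3 and 4, applied to the thick set of all closed $p$-tuples, show that each $(z,y)$ is $K\mu$, for one of finitely many $K$ with fewer than $q+p$ variables. The last $p$ components of $K$ must be distinct variables, which $\mu$ sends to $y_1,\dots,y_p$. Replacing these variables by the constants $y_j$ gives a finite cover of $Z$ by images with fewer than $q$ variables. This is a contradiction.

By Lemma 4, the second hypothesis therefore holds at $s$ iff one of the tuples $\eta$ is compressed. Lemma 15 semi-decides this. ∎

*Proof of Theorem 2.* We can enumerate the grammars for $L(M)$ using the equality test, and step 2 is effective by Lemma 17.

In step 3 we enumerate algebraic $F,\theta,\sigma$ and strings $v,w$. We check that $F\sigma$ is the residual of a basic form at $w$, that $v^{-1}F=F\theta$, and that $\sigma$ and $\theta$ are compressed. This establishes conditions 1 and 2 of Definition 2. For condition 3, form the tuple of all $(ua)^{-1}F$ such that $u$ is a prefix of $v$ and $ua$ is not. The condition says exactly that this tuple has rank at least $r$. So all the checks are semi-decidable, by Lemma 15.

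For a grammar of least arity, if that arity is positive, Lemma 14 shows that the search succeeds. Hence the algorithm halts. Whichever run finishes first, its grammar has least arity by Lemma 13. Lemma 6 then gives an automaton with the least number of states. ∎

Finally we turn to acceptance by empty stack. Recall that a language is *simple* if it has a context free grammar in Greibach normal form with at most one production $A\to a\alpha$ for each non-terminal $A$ and letter $a$.

**Corollary 1.** *Given a DPDA for a prefix-free language, we can compute the least number of states of a DPDA that accepts it by empty stack in a final state. It is decidable whether a given DPDA accepts a simple language.*

*Proof.* Set aside the trivial cases $\emptyset$ and $\{\lambda\}$. For prefix-free $L$, let $F_L$ be the form whose exits are the strings of $L$, all labelled $x$, and whose inner labels are all 0. The constructions of Lemma 6 show that the required number is the least arity $r\ge1$ of a grammar generating $F_L$.

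With new letters, put $L'=\{c^n\#wd^n\mid n\ge0,\ w\in L\}$. Take a grammar of arity $r$ with $F_L$ as a non-terminal. Adding non-terminals with at most one variable gives a grammar for $L'$ in which $Z_{F_L}$ contains every $\{d^n\}$.

In a thick refinement, some tuple $\Phi$ over $F_L$ therefore contains a variable. It has length one, so it is compressed. Alternative (a) of Lemma 14 would then give a grammar of smaller arity for $F_L$, by Lemma 7(b). So (b) holds and $w(L')=r$, which Theorem 2 computes.

In a grammar of arity 1, the terms are chains of non-terminals, and the only possible closed residual of $F_L$ is $\emptyset$. So a grammar of arity 1 for $F_L$ amounts to a simple grammar for $L$. Thus $L$ is simple iff it is prefix-free and $r=1$. Prefix-freeness is decidable, since $L\cap L\Sigma^+$ is effectively context free when $L$ is given by a DPDA. ∎

## 7 Discussion

In the regular case, a lower bound on the number of states is a set of distinct residuals. For pushdown automata, distinctness is replaced by thickness. For $r=1$ a thick set is just an infinite one, so the lowest level of Theorem 2 recovers the decidability of regularity [6]. For larger $r$, thickness says that no finite number of fixed constructions can recover the continuations from fewer than $r$ languages. The loop in Definition 2 accounts for the fact that unrelated continuations can sometimes be stored at different depths of the stack, at no cost in states.

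For grammatical inference, the result gives a hierarchy of the deterministic languages whose levels have both a syntactic and a distributional description, and in which the level of a language is computable from any automaton for it. Any learner that converges to a DPDA can be made to converge to one with the least number of states, by applying Algorithm 1 to its hypotheses. We make no corresponding claim for the finite context classes of [1].

The results have several limits. We give no bound on the running time or on the size of the resulting stack alphabet. Theorem 1 assumes that $L$ is deterministic, and does not characterise the deterministic languages among all languages. The exact number of states also depends on the convention for acceptance: we have treated acceptance by mode and by empty stack in a final state, but not by final state alone.

## 8 Conclusion

The least number of states of a deterministic pushdown automaton is determined by the residuals of its language, through an explicit obstruction that always exists and can be verified. An automaton attaining this number can be computed. The same method computes the degree of a strict deterministic language, and decides whether a deterministic language is simple.
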